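# On Dynamic Programming with Arbitrary State Space and Compact Action Sets when the Average Return of Each Stationary Policy Converges Uniformly

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study dynamic programming with a Borel state space, compact action sets and the usual semicontinuity conditions. For bounded returns our only further assumption is that, for each stationary policy separately, the expected average return over $n$ periods converges uniformly in the initial state. No recurrence condition is imposed, the limit may depend on the state, and the speed may depend on the policy. We prove that the maximal average return over $n$ periods then converges uniformly as well. Moreover, for every $\varepsilon>0$, one stationary policy is $\varepsilon$-optimal for all initial states and all sufficiently long horizons. If each stationary policy has a limit independent of the state, an optimal stationary policy exists. The results apply in particular when each stationary policy satisfies Doeblin's condition, with any number of ergodic sets. Under a drift condition they extend to unbounded returns, with convergence in a weighted supremum norm.

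KEY WORDS & PHRASES: *Dynamic programming, Borel state space, multichain model, average return, uniform value, stationary policy, Doeblin condition.*

## 1. INTRODUCTION

At times $t=0,1,\dots$ a system occupies a state in a Borel subset $S$ of a complete separable metric space. In state $s$ an action is taken from a nonempty compact subset $A(s)$ of a compact metric space $A$, where $K=\{(s,a):a\in A(s)\}$ is a Borel set. Action $a$ yields the return $r(s,a)$, and the next state has distribution $q(\cdot|s,a)$. Both $r$ and $q$ are Borel measurable.

Policies are Borel measurable and may use the history and randomization. Let $F$ be the class of Borel functions $f$ with $f(s)\in A(s)$ for all $s$. We identify $f\in F$ with the stationary policy it defines. With $X_t$ and $a_t$ the state and action at time $t$, put

$$J_n(\pi,s)=\frac1n\,E^\pi_s\sum_{t<n}r(X_t,a_t),\qquad u_n(s)=\sup_\pi\, nJ_n(\pi,s).$$

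The average return of $\pi$ is $g(\pi,s)=\limsup_nJ_n(\pi,s)$.

TIJMS [20] proved the existence of an average return optimal stationary policy under continuity assumptions and a condition on the Markov chains of the stationary policies. His condition is the special case of Doeblin's condition in which there is one aperiodic ergodic set, and its constants are common to all policies. This raises the question of how much must be known about the stationary policies, taken one at a time, to conclude that they suffice for the control problem.

For finite $S$ nothing need be known. Stationary policies are optimal when the action sets are finite (BLACKWELL [1]) and $\varepsilon$-optimal in continuous models with compact action sets (CHITASHVILI [4], FAINBERG [8]; see also LEIZAROWITZ [14]).

For general $S$, the vanishing discount method and the theory of geometrically ergodic models lead to a constant maximal average return; see SCHÄL [19], HERNÁNDEZ-LERMA & LASSERRE [10] and FEINBERG, KASYANOV & PALIICHUK [9]. Less is known when this return depends on the state, cf. the discussion in YU [23]. KURANO [12] allowed several ergodic sets under Doeblin's condition and obtained a best pair of initial state and policy. An optimal policy was found under further conditions in KURANO [13]. WIJNGAARD [21] optimized over a compact family of stationary policies with quasi-compact kernels. DEKKER & HORDIJK [5] treated denumerable multichain models under simultaneous recurrence and continuity conditions.

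RENAULT [17] obtained policies, in general not stationary, that are nearly optimal for all long horizons when a family of auxiliary value functions is precompact. Uniform convergence of $u_n/n$ does not by itself yield such policies (MONDERER & SORIN [15]).

We shall prove that, in a semicontinuous model with bounded returns, one condition suffices: *for each $f\in F$, the sequence $J_n(f,\cdot)$ converges uniformly.* Then $u_n/n$ converges uniformly, and a single stationary policy is $\varepsilon$-optimal for all states and all long horizons. The condition is automatic for finite $S$. It follows from the general form of Doeblin's condition, and it also permits a continuum of ergodic sets. It cannot be weakened if the conclusion is to survive restriction of the action sets. We work with a weighted norm, so that unbounded returns are included when a drift condition holds.

The optimality equation need not have a solution under our assumptions, so a different method is required. Section 2 gives a principle of uniform boundedness for stationary policies. It is used in section 3 to bound $u_n/n$ from above, and in section 4 to construct a stationary policy that nearly attains the bound. Section 5 contains the two theorems and examples showing their limits.

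## 2. ASSUMPTIONS AND PROPERTIES OF THE STATIONARY POLICIES

Write $P_au(s)=\int u(y)\,q(dy|s,a)$, $P_fu(s)=P_{f(s)}u(s)$ and $r_f(s)=r(s,f(s))$. The following assumptions are in force throughout.

**A1.** There are a Borel function $V\ge1$ and constants $M_0$ and $0<\beta<1$ such that $|r(s,a)|\le M_0V(s)$ and $P_aV^2(s)\le\beta V^2(s)+M_0$ on $K$.

**A2.** Either

(i) for each $s$ and each Borel set $B$, the function $r(s,\cdot)$ is upper semicontinuous and $q(B|s,\cdot)$ is continuous on $A(s)$; or

(ii) $K$ is closed, $V$ is continuous, $r$ is upper semicontinuous on $K$, and $q$ is weakly continuous on $K$.

**A3.** For each $f\in F$, the sequence $J_n(f,\cdot)$ converges to a function $g_f$ in the norm $\|u\|=\sup_s|u(s)|/V(s)$.

If $r$ is bounded we may take $V\equiv1$. Then A1 is no restriction and A3 is uniform convergence.

Put $\lambda=\sqrt\beta$ and $\Lambda=V/(1-\lambda)$. By A1 and Jensen's inequality there is an $M\ge1$ such that, for all actions and policies,

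$$\Lambda-P_a\Lambda\ge V-M,\qquad \{E^\pi_sV^2(X_t)\}^{1/2}\le\lambda^tV(s)+M.\tag{1}$$

Thus $P_f$ has bounded powers. By the uniform ergodic theorem of YOSIDA & KAKUTANI [22], the Cesàro means of a quasi-compact operator with bounded powers converge in operator norm. Hence, given A1, assumption A3 holds in each of the following cases.

- $V\equiv1$ and each $P_f$ satisfies Doeblin's condition (DOOB [6], chapter V), with a measure and constants depending on $f$.
- Each $P_f$ is geometrically ergodic in the norm $\|\cdot\|$, at its own rate.
- All sets $\{V\le j\}$ are finite. Indeed, by (1) the operator $u\mapsto P_f(u1_{\{V>j\}})$ has norm at most $\lambda+M\{(1+M)/j\}^{1/2}$, and it differs from $P_f$ by an operator of finite rank.

By (1) and the strong law for martingale differences with bounded variances, under any policy we have almost surely

$$\frac1n\sum_{t<n}(P_{a_t}u-u)(X_t)\to0\quad\text{if }\|u\|<\infty,\qquad \limsup_n\frac1n\sum_{t<n}V(X_t)\le M.\tag{2}$$

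The second assertion follows from the first with $u=\Lambda$.

We next normalize $r$. Adding a multiple of $P_a\Lambda-\Lambda$ to $r$ changes every $n$-period expected return by at most a constant times $V(s)$. By (2) it does not affect the limiting behaviour of the averages along paths. It also preserves A2, because A1 supplies the uniform integrability needed for the continuity of $P_aV$. Increasing affine changes of $r$ are harmless too.

Scale $r$ so that $|r|\le V$. Then $r+2(P_a\Lambda-\Lambda)-2M$ lies between $-V$ and a negative multiple of $V$. We may therefore assume that, for some constant $R$,

$$1-V/M\le r\le1-V/R.\tag{3}$$

In particular $|r-\gamma|\le V$ for $0\le\gamma\le1$. By (2), the variable

$$L=\liminf_n\frac1n\sum_{t<n}r(X_t,a_t)$$

lies in $[0,1]$ almost surely. The letter $c$ will denote constants that depend only on $\lambda$, $M$ and $R$ and may change from line to line.

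Let $\mathcal C$ be the class of functions $S\to[-\infty,\infty)$ that are bounded above and are Borel in case A2(i), upper semicontinuous in case A2(ii). Put
$$Tu(s)=\max_{a\in A(s)}\{r(s,a)+P_au(s)\}.$$
We use the following standard facts (BROWN & PURVES [3], SCHÄL [18]). For $u\in\mathcal C$ we have $Tu\in\mathcal C$, and some $f\in F$ attains the maximum at every state. If $u^{(j)}\downarrow u$ in $\mathcal C$, then $Tu^{(j)}\downarrow Tu$. The same holds with $r$ replaced by $0$. Finally, $u_n=T^n0$, and the maximizers form an optimal $n$-period policy.

Suppose that $f=f'$ on a Borel set $B$, and let $\sigma$ be the first time $t\ge0$ with $X_t\notin B$. The two processes have the same law up to time $\sigma$. By (1) and the Cauchy–Schwarz inequality,

$$|J_n(f,s)-J_n(f',s)|\le c\,\{1+V(s)/n\}\,\{\Pr\nolimits_s^f(\sigma<n)\}^{1/2}.\tag{4}$$

The Markov property also gives the following *tail principle*. If a shift-invariant event has probability one under $f'$ from every state, then under $f$ it occurs almost surely on the event that $X_t\in B$ for all large $t$.

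**LEMMA 1.** *Let $f\in F$. Then $0\le g_f\le1$ and $P_fg_f=g_f$. Under $f$, both $n^{-1}\sum_{t<n}r(X_t,a_t)$ and $g_f(X_n)$ converge almost surely to $L$. For every stopping time $\tau$,*

$$g_f(s)=E^f_s[g_f(X_\tau);\tau<\infty]+E^f_s[L;\tau=\infty].\tag{5}$$

**PROOF.** The first two assertions follow from (1), (3) and A3. Hence $g_f(X_t)$ is a bounded martingale. The function $b_n=n^{-1}\sum_{1\le j<n}jJ_j(f,\cdot)$ has finite norm and satisfies

$$b_n\le n,\qquad r_f+P_fb_n-b_n=J_n(f,\cdot).\tag{6}$$

By (2), the time averages of $r_f(X_t)$ and $g_f(X_t)$ differ asymptotically by at most $M\|J_n(f,\cdot)-g_f\|$. Let $n\to\infty$. Optional stopping now gives (5). □

The next lemma is an adaptation of the gliding hump proof of the uniform boundedness principle.

**LEMMA 2.** *(a) Let $f_k\in F$, $s_k\in S$ and integers $m_k\ge1$ be given for $k\ge1$, and put*
$$\nu_k=\sum_{j\le k}\ \sum_{t<m_j}\Pr\nolimits^{f_j}_{s_j}(X_t\in\cdot\,).$$
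*If $\nu_k\{f_{k+1}\ne f_k\}\le2^{-k}$ for all $k$, then some $f\in F$ satisfies*
$$|J_n(f,s_k)-J_n(f_k,s_k)|\le c\,2^{-k/2}V(s_k)\qquad\text{for all }k\text{ and }n\le m_k.$$

*(b) For every nonempty $F'\subset F$ and $\theta>0$, there are $f^*\in F'$, an integer $N$ and a finite measure $\nu$ such that*
$$\|J_n(f,\cdot)-g_f\|\le\theta\qquad\text{whenever }n\ge N,\ f\in F'\text{ and }\nu\{f\ne f^*\}\le1.$$

**PROOF.** (a) Let $f(s)$ be the final value of $f_k(s)$ if this sequence is eventually constant, and $f_1(s)$ otherwise. The set $\{f\ne f_k\}$ is contained in $\bigcup_{j\ge k}\{f_{j+1}\ne f_j\}$, so its $\nu_k$-measure is at most $2^{1-k}$. Apply (4).

(b) Suppose the assertion is false. Start with any $f_1\in F'$, $s_1$ and $m_1$. At step $k$ use its failure for $f^*=f_k$, $N=k+1$ and $\nu=2^k\nu_k$. This gives $f_{k+1}\in F'$ with $\nu_k\{f_{k+1}\ne f_k\}\le2^{-k}$, a state $s_{k+1}$, and, by A3, integers $m_{k+1}>n_{k+1}>k$ with
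$$|J_{n_{k+1}}(f_{k+1},s_{k+1})-J_{m_{k+1}}(f_{k+1},s_{k+1})|>\theta V(s_{k+1}).$$
For the policy $f$ of part (a), $J_n(f,\cdot)$ is then not a Cauchy sequence. This contradicts A3. □

We call $F'\subset F$ a *countable-action class* if there are $\phi_1,\phi_2,\dots\in F$ such that $F'$ consists of all $f\in F$ with $f(s)\in\{\phi_1(s),\phi_2(s),\dots\}$ for every $s$. For such a class, one-step suprema like $\sup_{f\in F'}(r_f+P_fu)$ are Borel whenever $u$ is. They are attained within any positive tolerance by a member of $F'$. The members of $F'$ that agree with a given member on a given Borel set again form a countable-action class.

## 3. AN UPPER BOUND FOR THE MAXIMAL RETURN

For any constant $C>0$ we have $P_a(V+C)\le(1+M/C)(V+C)$. Therefore the operators with a discount factor $\alpha<1$ that occur below are contractions in the equivalent norm $\sup|u|/(V+C)$, if $C$ is large enough.

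For $0\le\gamma\le1$ and $0<\alpha<1$, let $h_\alpha^\gamma\in\mathcal C$ be the solution of finite norm of

$$h=\min\{0,\;T(\alpha h)-\gamma\}.$$

For a Borel function $u$ of finite norm and $f\in F$,

$$u\le\min\{0,\;r_f-\gamma+\alpha P_fu\}\quad\text{implies}\quad u\le h^\gamma_\alpha,\tag{7}$$

because $(u-h_\alpha^\gamma)^+\le\alpha P_f(u-h_\alpha^\gamma)^+$. In particular $h_\alpha^\gamma$ decreases as $\alpha$ increases. Put

$$h^\gamma=\lim_{\alpha\uparrow1}h_\alpha^\gamma,\qquad S^\gamma=\{h^\gamma>-\infty\}.$$

Part (a) of the next lemma is a variant of the vanishing discount argument, cf. SCHÄL [19].

**LEMMA 3.** *(a) There is an $f^\gamma\in F$ under which $S^\gamma$ is never left and for which $g_{f^\gamma}\ge\gamma$ on $S^\gamma$. Moreover, $S^0=S$.*

*(b) For $f\in F$ and $\gamma'>\gamma$ there is a constant $C$ with the following property. For each $\alpha$, almost surely under $f$ on the event $\{L>\gamma'\}$,*
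$$h_\alpha^\gamma(X_t)\ge-CV(X_t)\qquad\text{for all large }t.$$

**PROOF.** (a) Since $\alpha h_\alpha^\gamma\downarrow h^\gamma$, we have $h^\gamma\le Th^\gamma-\gamma$. Let $f^\gamma$ attain $Th^\gamma$. Then $P_{f^\gamma}h^\gamma>-\infty$ on $S^\gamma$, so this set is never left. Iteration gives $h^\gamma\le n\{J_n(f^\gamma,\cdot)-\gamma\}$, whence $g_{f^\gamma}\ge\gamma$ on $S^\gamma$. By (1) and (3), relation (7) applies to $u=-\Lambda/M$ and $\gamma=0$. Thus $S^0=S$.

(b) Put $\theta=(\gamma'-\gamma)/M$ and choose $n$ with $\|J_n(f,\cdot)-g_f\|\le\theta$. By (1) and (6), the function $b=b_n-n-\theta\Lambda$ satisfies
$$b\le0,\qquad r_f-\gamma+P_fb-b\ge g_f-\gamma'.$$
Let $e=(\gamma'-g_f)^+$ and $e_\alpha=\sum_{j\ge0}\alpha^jP_f^je$. Then (7) gives $h_\alpha^\gamma\ge b-e_\alpha$.

The uniformly bounded variables $\sum_j\alpha^je(X_{t+j})$ converge almost surely to $(\gamma'-L)^+/(1-\alpha)$ as $t\to\infty$. By dominated convergence for conditional expectations (Hunt's lemma), so do their conditional expectations $e_\alpha(X_t)$. Take $C=\|b\|+1$. □

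Until the end of section 4 we fix a number $\delta$, the reciprocal of an integer greater than one. Define

$$\Gamma=\{0,\delta,2\delta,\dots,1\},\qquad \psi(s)=\max\{\gamma\in\Gamma:s\in S^\gamma\},\qquad f_0(s)=f^{\psi(s)}(s),$$

and write $g_0=g_{f_0}$. Under $f_0$ the sequence $\psi(X_t)$ is nondecreasing, hence eventually equal to some $\gamma$. The tail principle and Lemmas 1 and 3(a) then give $L\ge\gamma$. Thus $g_0\ge\psi$.

Let $F_0$ be the countable-action class generated by $f_0$ and a maximizer of $Tu_n$ for each $n\ge0$. Let $z$ be the least bounded Borel function with

$$z\ge g_0,\qquad P_fz\le z\quad\text{for all }f\in F_0.\tag{8}$$

It is obtained by iterating $u\mapsto\max\{g_0,\sup_{f\in F_0}P_fu\}$ from $g_0$, and $0\le z\le1$. Under a policy that uses the actions of $F_0$, the sequence $z(X_t)$ is a supermartingale. We denote its limit by $z_\infty$.

Call a Borel set $W$ *tame* if, for each $\gamma\in\Gamma$, the functions $h_\alpha^\gamma/V$ tend to $-\infty$ uniformly on $W\setminus S^\gamma$ as $\alpha\uparrow1$. Borel subsets and finite unions of tame sets are tame. By Egorov's theorem, any finite measure gives arbitrarily small mass to the complement of a suitable tame set. These sets will play the part of the finite subsets of a denumerable state space.

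**LEMMA 4.** *If $f\in F_0$ and $W=\{f\ne f_0\}$ is tame, then $g_f\le z+\delta$.*

**PROOF.** It suffices to show that $L\le z_\infty+\delta$ almost surely under $f$. On paths that visit $W$ finitely often, the tail principle gives $L=\lim g_0(X_t)\le z_\infty$.

Now let $\gamma\in\Gamma$ and let $\gamma'>\gamma$ be rational. Take $C$ from Lemma 3(b), and then $\alpha$ such that $h_\alpha^\gamma<-CV$ on $W\setminus S^\gamma$. Almost every path with $L>\gamma'$ eventually avoids $W\setminus S^\gamma$. If such a path visits $W$ infinitely often, it therefore visits $S^\gamma$ infinitely often. Since $z\ge\psi\ge\gamma$ there, it has $z_\infty\ge\gamma$.

Thus, on paths that visit $W$ infinitely often, $z_\infty$ is at least every point of $\Gamma$ that is smaller than $L$. □

**LEMMA 5.** *Let $0\le\gamma\le1$, $n\ge2$ and $1-1/n\le\alpha^n<1$. Let $k\le0$ be a Borel function of finite norm, and suppose that $f\in F$ satisfies*
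$$k\le r_f-\gamma+\alpha P_fk+1/n\qquad\text{on }B=\{k\ge-4n^3\}.$$
*If $k(s)\ge-1$, then $V(s)\le3R$ and $J_n(f,s)\ge\gamma-c/n$.*

**PROOF.** We have $r_f(s)\ge-2$, so (3) gives $V(s)\le3R$. Let $\sigma$ be the exit time from $B$, and put
$$Q=E_s^f\sum_{t<\sigma\wedge n}\alpha^t\{r_f(X_t)-\gamma\}.$$
Iterating the assumed inequality up to time $\sigma\wedge n$ gives
$$-1\le Q+1-4n^3\alpha^n\Pr\nolimits_s^f(\sigma\le n).$$
Hence $Q\ge-2$. Since $Q\le n$, also $\Pr_s^f(\sigma\le n)\le n^{-2}$.

By (1), removing the factors $\alpha^t$ changes $Q$ by at most $3R+M$. By (1) and the Cauchy–Schwarz inequality, adding the terms with $\sigma\le t<n$ changes it by at most the same amount. □

**LEMMA 6.** *There is a constant $C_\delta$ such that*
$$u_n/n\le z+8\delta+C_\delta n^{-1/2}V\qquad\text{for all }n\ge1.$$
*In particular, $g_f\le z+8\delta$ for every $f\in F$.*

**PROOF.** We first show that, for each positive multiple $\gamma$ of $\delta$, there is a Borel function $k_\gamma$ of finite norm with

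$$r_f+P_fk_\gamma\le\gamma+k_\gamma\quad\text{on }Z=\{z\le\gamma-5\delta\},\qquad\text{for all }f\in F_0.\tag{9}$$

For $\gamma>1$ take $k_\gamma=0$. So let $\gamma\in\Gamma$. Apply Lemma 2(b) with $\theta=\delta/(3R)$ to the class $F'$ of policies in Lemma 4, obtaining $f^*$, $N$ and $\nu$. Fix $n\ge\max(N,2)$ so large that the error $c/n$ in Lemma 5 is at most $\delta$. The set $Z$ is disjoint from $S^\gamma$. We can therefore choose $\alpha$ with $\alpha^n\ge1-1/n$ and
$$\nu\big(Z\cap\{h_\alpha^\gamma\ge-4n^3\}\big)\le1.$$

Let $k$ be the solution of finite norm of
$$k=\min\Big\{0,\ \sup_{f\in F_0}(r_f-\gamma+\alpha P_fk)\Big\}\ \text{ on }Z,\qquad k=h_\alpha^\gamma-4n^3-1\ \text{ off }Z.$$
Since $(k-h_\alpha^\gamma)^+\le\alpha\sup_{f\in F_0}P_f(k-h_\alpha^\gamma)^+$, we have $k\le h_\alpha^\gamma$. So $B=\{k\ge-4n^3\}$ is contained in $Z$, and $\nu(B)\le1$.

Suppose that $k(s)=0$ for some $s$. Let $f'\in F_0$ attain the above supremum within $1/n$ on $B$ and equal $f^*$ off $B$. Lemma 5 gives $V(s)\le3R$ and $J_n(f',s)\ge\gamma-\delta$.

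Let $f''$ equal $f'$ on a tame set $W$ and $f^*$ elsewhere. By Egorov's theorem and (4), we can choose $W$ so that $J_n(f'',s)\ge\gamma-2\delta$. Now $f''\in F'$ and $\{f''\ne f^*\}\subset B$. By the choice of $f^*$, $N$ and $\nu$,
$$g_{f''}(s)\ge\gamma-3\delta\ge z(s)+2\delta,$$
contrary to Lemma 4.

Hence $k<0$ everywhere. On $Z$ it follows that $k\ge r_f-\gamma+\alpha P_fk\ge r_f-\gamma+P_fk$ for all $f\in F_0$. This proves (9).

Next, follow from $s$ an optimal $n$-period policy that uses the actions of $F_0$. Put $\sigma_0=0$. Let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $z(X_t)$ differs from $z(X_{\sigma_j})$ by more than $\delta$, truncated at $n$. Write $\Delta_j=z(X_{\sigma_{j+1}})-z(X_{\sigma_j})$.

Since $z(X_t)$ is a supermartingale in $[0,1]$, the expectation of $2z-z^2$ decreases by at least $E\Delta_j^2$ between $\sigma_j$ and $\sigma_{j+1}$. Thus $\sum_jE\Delta_j^2\le1$, and the expected number of distinct times $\sigma_j$ is at most $2+\delta^{-2}$.

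For $\sigma_j\le t<\sigma_{j+1}$, apply (9) with the least multiple $\gamma$ of $\delta$ that is at least $z(X_{\sigma_j})+6\delta$. This is permitted, since
$$z(X_t)+5\delta\le\gamma\le z(X_t)+8\delta.$$
Sum over $t$ and take expectations. The terms in $k_\gamma$ telescope within each interval, and only finitely many $\gamma$ occur. We obtain
$$u_n(s)\le n\{z(s)+8\delta\}+2\max_\gamma\|k_\gamma\|\;E\sum_{t\le n}V(X_t)\,1_{\{t=\sigma_j\text{ for some }j\}}.$$
By the Cauchy–Schwarz inequality and (1), the last expectation is at most $\{(2+\delta^{-2})(n+1)\}^{1/2}\{V(s)+M\}$. □

## 4. CONSTRUCTION OF A STATIONARY POLICY

The function $z$ is the value of steering the system for a while and then switching to $f_0$. We shall show that nearly the same return can be obtained without remembering whether the switch has taken place.

For a Borel set $G$ with first entrance time $\tau\ge0$, put
$$v_f(s)=E_s^f[g_0(X_\tau);\tau<\infty].$$
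The next lemma belongs to positive dynamic programming. The proof of part (b) is the argument of ORNSTEIN [16].

**LEMMA 7.** *Let $F'$ be a countable-action class and $y=\sup_{f\in F'}v_f$.*

*(a) The function $y$ is the least nonnegative Borel function that equals $g_0$ on $G$ and satisfies $P_fy\le y$ off $G$ for all $f\in F'$. For $\kappa>0$ there are Borel functions $y_\kappa\ge0$ and policies $f_\kappa\in F'$ such that $y_\kappa\uparrow y$ as $\kappa\downarrow0$, $y_\kappa=g_0$ on $G$, and*

$$P_{f_\kappa}y_\kappa\ge y_\kappa+\kappa1_{\{y_\kappa>0\}}\quad\text{off }G.\tag{10}$$

*(b) For any states $s_1,s_2,\dots$ there is an $f\in F'$ with $v_f(s_j)\ge y(s_j)-\delta$ for all $j$.*

**PROOF.** (a) By iteration from $0$, obtain the least nonnegative solution of
$$y_\kappa=g_0\ \text{ on }G,\qquad y_\kappa=\max\Big\{0,\ \sup_{f\in F'}P_fy_\kappa-2\kappa\Big\}\ \text{ off }G.$$
A policy $f_\kappa$ attaining the supremum within $\kappa$ satisfies (10). Under it, $y_\kappa(X_{t\wedge\tau})$ is a bounded submartingale, and $\{y_\kappa>0\}$ is visited only finitely often before $\tau$. Hence $y_\kappa\le v_{f_\kappa}\le y$.

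The increasing limit of $y_\kappa$ as $\kappa\downarrow0$ equals $g_0$ on $G$ and satisfies the stated inequalities off $G$. Every nonnegative function with these properties dominates each $v_f$. This proves (a).

(b) Put $\epsilon_j=2^{-j}\delta$ and $F^{(1)}=F'$. Given $F^{(j)}$, with value $y^{(j)}$, choose $f_j\in F^{(j)}$ with $v_{f_j}(s_j)\ge y^{(j)}(s_j)-\epsilon_j^2$. Set
$$B_j=\{y^{(j)}-v_{f_j}\le\epsilon_j\},\qquad F^{(j+1)}=\{f\in F^{(j)}:f=f_j\text{ on }B_j\}.$$
The function $\min\{y^{(j)},y^{(j+1)}+\epsilon_j\}$ equals $y^{(j)}$ on $B_j$, and off $B_j$ the two classes allow the same actions. So it has the properties in (a) for $F^{(j)}$. Consequently $y^{(j+1)}\ge y^{(j)}-\epsilon_j$.

The prescriptions on the sets $B_j$ are consistent, so some $f$ belongs to every $F^{(j)}$. Under $f_j$, the sequence $(y^{(j)}-v_{f_j})(X_{t\wedge\tau})$ is a nonnegative supermartingale. Starting from $s_j$, the process therefore leaves $B_j$ before $\tau$ with probability at most $\epsilon_j$. Thus
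$$v_f(s_j)\ge y^{(j)}(s_j)-2\epsilon_j\ge y(s_j)-\delta.\qquad\square$$

We now choose $G$ inside a larger set $D$ on which the action will be fixed. A similar pair of nested sets is used for denumerable models in KIEFER et al. [11].

Under $f_0$, the function $Y=z-g_0$ gives a nonnegative supermartingale. Let $\Omega_0$ be the event $\{\lim Y(X_t)\le\delta\}$, and define

$$D=\{s:\ \Pr\nolimits_s^{f_0}(\Omega_0)>1-\delta,\ \ Y(s)<2\delta\},$$
$$G=\{s:\ \Pr\nolimits_s^{f_0}(X_t\in D\text{ for all }t\ge0)>1-\delta\},$$
$$F_1=\{f\in F_0:\ f=f_0\text{ on }D\}.$$

Then $G\subset D$. From now on $\tau$, $v_f$, $y$, $y_\kappa$ and $f_\kappa$ refer to this $G$ and to $F'=F_1$.

**LEMMA 8.** *We have $y\ge z-3\delta$. Every $f\in F_1$ satisfies $g_f\ge g_0-\delta$ on $G$ and $g_f\ge v_f-\delta$ on $S$.*

**PROOF.** By Lévy's zero-one law, almost every path of $f_0$ in $\Omega_0$ eventually stays in $D$. By the same law, almost every path that eventually stays in $D$ enters $G$. Hence (5) gives
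$$y\ge v_{f_0}\ge g_0-\delta\ge z-3\delta\quad\text{on }D.$$
Also, Markov's inequality shows that $\{Y<\delta^2\}\subset D$.

To extend the bound we use a familiar device from optimal stopping, cf. DYNKIN & YUSHKEVICH [7]. The function $u=\min\{z,y+3\delta\}$ equals $z$ on $D$. Off $D$ the classes $F_0$ and $F_1$ allow the same actions. So $P_fu\le u$ for all $f\in F_0$. The function $(1-\delta^2)z+\delta^2u$ equals $z$ on $D$ and is at least $z-\delta^2\ge g_0$ off $D$. It therefore satisfies (8). Minimality of $z$ gives $u\ge z$, that is, $y\ge z-3\delta$.

Starting in $G$, the paths of $f\in F_1$ and $f_0$ can be made to coincide with probability greater than $1-\delta$. Since $g_f(s)=E_s^fL$ and $0\le L\le1$, we get $g_f\ge g_0-\delta$ on $G$. The last assertion follows from (5). □

Lemmas 7(b) and 8 provide a good stationary policy for any countable set of initial states. In general Borel problems one cannot pass from this to all states, as BLACKWELL & RAMAKRISHNAN [2] showed. The next two lemmas use A3 to make that passage. Put $\rho=\delta^{1/2}$.

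**LEMMA 9.** *For every sufficiently large $n$ there is an $f'\in F_1$ with*
$$z-P_{f'}^nz\le c\rho V\qquad\text{and}\qquad J_n(f',\cdot)\ge z-c\rho V.$$

**PROOF.** The normalized discounted return of $f$ is
$$(1-\alpha)\sum_{t\ge0}\alpha^tP_f^tr_f=(1-\alpha)^2\sum_{n\ge1}n\alpha^{n-1}J_n(f,\cdot),$$
and it converges in norm to $g_f$ as $\alpha\uparrow1$. Its supremum $d_\alpha$ over $F_1$ is the solution of finite norm of
$$d_\alpha=\sup_{f\in F_1}\{(1-\alpha)r_f+\alpha P_fd_\alpha\}.$$

We claim that $\|d_\alpha-z\|\le9\delta$ for all $\alpha$ close to one. The upper estimate follows from Lemma 6. If the lower one failed, there would be $\alpha_j\uparrow1$ and states $s_j$ with $d_{\alpha_j}(s_j)<z(s_j)-9\delta V(s_j)$. But Lemmas 7(b) and 8 give a single $f\in F_1$ with $g_f(s_j)\ge z(s_j)-5\delta$ for all $j$. This contradicts the norm convergence of the discounted returns of $f$.

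For large $n$ take $\alpha=1-\rho/n$, and choose $f'\in F_1$ with
$$d_\alpha-P_{f'}d_\alpha\le(1-\alpha)(r_{f'}+\delta-P_{f'}d_\alpha).$$
Apply $P_{f'}^t$, sum over $t<n$, and replace $d_\alpha$ by $z$. By (1),
$$0\le z-P_{f'}^nz\le\rho\Big\{J_n(f',\cdot)-\frac1n\sum_{t=1}^nP_{f'}^tz\Big\}+c\delta V.$$
The expression in braces is at most one, which proves the first inequality. The display also shows that this expression is at least $-c\rho V$. Since $P_{f'}^tz\ge P_{f'}^nz\ge z-c\rho V$ for $t\le n$, the second inequality follows. □

**LEMMA 10.** *There is an $f\in F$ with $g_f\ge z-c\,\delta^{1/12}V$.*

**PROOF.** Apply Lemma 2(b) to $F$ with $\theta=\delta$, obtaining $f^*$, $N$ and $\nu$. Choose $\kappa$ so small that
$$U=\{y_\kappa<y-\delta\}$$
satisfies $\nu(U)\le1$. Note that $U$ is disjoint from $G$. Put $\eta=\delta^{1/4}$. Fix $n\ge\max(N,1/\rho)$ so large that $\lambda^n\le\eta$ and Lemma 9 applies, and take $f'$ from that lemma.

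Let $\sigma$ be the exit time from $U$, and define
$$w(s)=E_s^{f'}[z(X_\sigma);\sigma<\infty]+E_s^{f'}[\min(L,z_\infty);\sigma=\infty].$$
Then $0\le w\le z$, $w=z$ off $U$, and $P_{f'}w=w$ on $U$. We first show that the loss $\ell=z-w$ is small. Put $p(s)=\Pr_s^{f'}(\sigma\le n)$.

Let $f''$ equal $f'$ on $U$ and $f^*$ elsewhere. By Lemma 6 we have $g_{f''}\le z+8\delta$, and $L\le z_\infty+8\delta$ almost surely under $f'$. So (5) gives $g_{f''}\le w+8\delta$. Since $\nu(U)\le1$, it follows that $J_n(f'',\cdot)\le w+9\delta V$. Comparing this with Lemma 9 by means of (4), we find

$$\ell\le c\rho V+c\,p^{1/2}.\tag{11}$$

Under $f'$, the sequence $w(X_{t\wedge\sigma})$ is a martingale and $z(X_t)$ is a supermartingale. Hence Lemma 9 also gives

$$\ell(s)\le c\rho V(s)+E_s^{f'}[\ell(X_n);\sigma>n].\tag{12}$$

Put $\Delta=\sup(\ell-\eta V)\le1$, and suppose that $\Delta>\eta$. Choose $s$ with $\ell(s)-\eta V(s)>\Delta-\eta$. Then $V(s)\le1/\eta$, so that $\rho V(s)\le\eta$ and $E_s^{f'}V(X_n)\le1+M$. Inserting $\ell\le\Delta+\eta V$ in the right side of (12) gives $\Delta\,p(s)\le c\eta$. From (11) we get $\Delta^2\le c\{\eta^2+p(s)\}$. Thus $\Delta^3\le c\eta$. Whether or not $\Delta>\eta$, we conclude that

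$$w\ge z-c\,\delta^{1/12}V.\tag{13}$$

Now put
$$B=\{w-4\delta>y_\kappa\},\qquad m=\max\{w-4\delta,\ y_\kappa\}.$$
Off $U$ we have $y_\kappa\ge y-\delta\ge z-4\delta$. Therefore $B\subset U$ and $m=g_0$ on $G$. Let $f$ equal $f'$ on $B$ and $f_\kappa$ elsewhere. Then $f\in F_1$. On $B$ we have $P_fm\ge m$, and (10) gives
$$P_fm\ge m+\kappa1_{\{m>0\}}\quad\text{off }B\cup G.$$
So under $f$ the sequence $m(X_{t\wedge\tau})$ is a bounded submartingale, with a limit $m_\infty$. Moreover, $\{m>0\}\setminus B$ is visited only finitely often before $\tau$.

We claim that $m_\infty\le L$ almost surely on $\{\tau=\infty\}$. This is clear where $m_\infty=0$. Where $m_\infty>0$, the path eventually stays in $B$. By the definition of $w$, martingale convergence and the Markov property, almost every path of $f'$ that eventually stays in $U$ satisfies $\lim w(X_t)\le L$. The tail principle now proves the claim.

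On $\{\tau<\infty\}$, Lemma 8 gives $g_f(X_\tau)\ge m_\infty-\delta$. Hence, by (5),
$$g_f(s)\ge E_s^fm_\infty-\delta\ge m(s)-\delta\ge w(s)-5\delta.$$
Together with (13), this proves the lemma. □

## 5. OPTIMALITY RESULTS

The assertions of the following theorems are unaffected by the normalization (3), which we keep in their proofs.

**THEOREM 1.** *Suppose that A1–A3 hold, and put $g=\sup_{f\in F}g_f$.*

*(a) The function $g$ is bounded and Borel, and $\|u_n/n-g\|\to0$.*

*(b) For every $\varepsilon>0$ there are $f\in F$ and $N$ such that $g_f\ge g-\varepsilon$ on $S$ and*
$$J_n(f,s)\ge J_n(\pi,s)-\varepsilon V(s)\qquad\text{for all policies }\pi,\ s\in S\text{ and }n\ge N.$$

*(c) For every policy $\pi$ and state $s$, we have $g(\pi,s)\le g(s)$ and*
$$E_s^\pi\limsup_n\frac1n\sum_{t<n}r(X_t,a_t)\le g(s).$$

**PROOF.** (a) Let $f$ be the policy of Lemma 10. By Lemma 6 and the inequality $u_n/n\ge J_n(f,\cdot)$,
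$$\limsup_n\|u_n/n-g_f\|\le c\,\delta^{1/12}.$$
Here $c$ does not depend on $\delta$. So $u_n/n$ is a Cauchy sequence. Its limit dominates every $g_f$ and is approximated in norm by such functions. The limit is therefore $g$, and $g\in\mathcal C$.

(b) Dividing $u_{n+1}=Tu_n$ by $n$ and using (a) gives $g(s)=\max_aP_ag(s)$. Choose $\bar f\in F$ with $P_{\bar f}g=g$. Given $\varepsilon>0$, choose $f'\in F$ with $g-g_{f'}\le\varepsilon V/(2M)$. Let $f$ equal $\bar f$ on $B=\{g_{f'}<g-\varepsilon\}$ and $f'$ elsewhere.

Checking separately on $B$ and its complement, we see that under $f$
$$\min\{g-g_{f'},\,\varepsilon\}(X_t)\ \text{ is a supermartingale},\qquad \max\{g_{f'},\,g-\varepsilon\}(X_t)\ \text{ is a submartingale}.$$
By (2), $\liminf V(X_t)\le M$. So the first sequence has a limit of at most $\varepsilon/2$, and $B$ is visited only finitely often. By the tail principle, $L$ is then the limit of the second sequence. Hence $g_f\ge g-\varepsilon$.

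Apply this with $\varepsilon/2$ in place of $\varepsilon$. The assertion about finite horizons then follows from (a) and A3.

(c) The first inequality follows from (a). For the second, put $b=n^{-1}\sum_{j<n}u_j$, where $u_0=0$. For every action,
$$r+P_ab-b\le u_n/n\le g+\|u_n/n-g\|\,V.$$
Under $\pi$, the sequence $g(X_t)$ is a bounded supermartingale. By (2), the upper limit of the averages along the path is at most $\lim_tg(X_t)+M\|u_n/n-g\|$. Let $n\to\infty$ and take expectations. □

Under A1 and A2(i), Theorem 1 yields a characterization. *Assumption A3 holds if and only if $u_n/n$ converges in norm in every model obtained by shrinking the action sets to nonempty compact sets with a Borel graph.* Indeed, all three assumptions pass to such models. Conversely, a stationary policy is such a model, with one action in each state.

**THEOREM 2.** *Suppose that A1–A3 hold and that $g_f$ is constant on $S$ for each $f\in F$. Then there is an $f\in F$ with $g_f\ge g(\pi,s)$ for all $\pi$ and $s$.*

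**PROOF.** By Theorem 1(c), it suffices to attain the constant $\gamma=\sup_fg_f$. If $S^\gamma$ is nonempty, the policy $f^\gamma$ of Lemma 3(a) does so. Suppose then that $S^\gamma$ is empty.

For every $\alpha$, the function $h=h_\alpha^\gamma$ is at least $-1$ somewhere. Otherwise
$$h=T(\alpha h)-\gamma\ge Th+(1-\alpha)-\gamma,$$
which would give $g_f\le\gamma-(1-\alpha)$ for every $f$.

We construct a sequence as in Lemma 2(a), with $m_k=k$ and arbitrary $f_1$ and $s_1$. Given its first $k$ terms, put $n=k+1$. Since $S^\gamma$ is empty, we can choose $\alpha$ with $\alpha^n\ge1-1/n$ such that $B=\{h_\alpha^\gamma\ge-4n^3\}$ has $\nu_k(B)\le2^{-k}$. Let $f_{k+1}$ attain $T(\alpha h_\alpha^\gamma)$ on $B$ and equal $f_k$ elsewhere. Choose $s_{k+1}$ with $h_\alpha^\gamma(s_{k+1})\ge-1$.

Lemma 5 gives $V(s_k)\le3R$ and $J_k(f_k,s_k)\ge\gamma-c/k$ for $k\ge2$. The policy $f$ of Lemma 2(a) therefore satisfies $\liminf_kJ_k(f,s_k)\ge\gamma$. By A3, $g_f\ge\gamma$. □

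Either of the two recurrence conditions in TIJMS [20] implies A3 with $V\equiv1$ and constant limits. His first two continuity assumptions imply A2(ii). Theorem 2 thus gives his optimal stationary policy without his other two continuity assumptions and without local compactness. We do not obtain his optimality equation or his exponential rate, and Example 2 shows that both can fail under our assumptions.

For finite $S$, Theorem 1(b) contains the existence of $\varepsilon$-optimal stationary policies proved in [4] and [8]. In the setting of KURANO [12], it gives $\varepsilon$-optimality from all initial states at once, with no further condition on the ergodic sets.

We close with four elementary examples. In all of them $V\equiv1$ and the returns are not normalized.

**EXAMPLE 1.** Let $S=\{*\}\cup(0,1)$. In state $*$ the return is $0$ and the next state is uniform on $(0,1)$. In $s\in(0,1)$ one may stay, with return $s$, or move to $*$, with return $0$.

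Let $B$ be the set on which a stationary policy stays. If $B$ has positive Lebesgue measure, the time to absorption has a bounded mean. Otherwise the return from every state outside $B$ is almost surely zero. So A3 holds, although Doeblin's condition fails whenever $B$ is infinite. Here $g\equiv1$, while $g_f<1$ for every $f$. Thus $\varepsilon$ cannot be taken to be zero in Theorem 1, even when $g$ is constant.

**EXAMPLE 2.** Let $S=\{0,1\}$, where $0$ is absorbing with return $0$. In state $1$, action $a\in[0,1]$ leads to $0$ with probability $a$ and has return $\varphi(a)$. The function $\varphi$ is continuous and increasing, with $\varphi(0)=0$.

Every $g_f$ is zero, but the action $1/n$ gives $u_n(1)/n\ge\varphi(1/n)/2$. So convergence can be arbitrarily slow, even in the setting of Theorem 2. For $\varphi(a)=\sqrt a$ the sequence $u_n$ is unbounded, and the optimality equation has no solution.

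**EXAMPLE 3.** Compactness of the action sets cannot be omitted. From state $k\ge1$, move to $k-1$ with return $0$. In state $0$, action $j\in\{1,2,\dots\}$ has return $1$. With probability $1/j$ it leads to an absorbing state with return $0$, and otherwise the system stays in $0$.

For each stationary policy the expected total return is bounded in the initial state, so A3 holds with $g_f=0$. However, $u_n(k)=(n-k)^+$. Thus $u_n/n$ does not converge uniformly, and its pointwise limit is not $\sup_fg_f$.

**EXAMPLE 4.** A familiar construction shows that pointwise convergence does not suffice in A3. From state $k\ge0$ one may move to $k+1$ with return $0$, or enter a path that pays $1$ for $k$ periods and $0$ thereafter. Every policy has average return zero from every state, whereas $u_n(0)/n\to1/2$.
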